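# Sampling Algorithms: Queries versus Independent Samples for Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of approximating a symmetric function of $x\in A^n$: querying $k$ entries of $x$, and observing $k$ independent random entries without their positions. Bar-Yossef, Kumar, and Sivakumar showed that the two are essentially equivalent when $k\ll\sqrt n$.

We extend the equivalence to all $k=o(n)$, over every finite alphabet, for all problems whose error is Lipschitz in the input. A $k$-query algorithm can be converted into one that uses at most $k$ independent samples, and its expected error grows by at most $6k/n$. The conversion is an exact simulation: independent samples from $x$, some of them repeated, are distributed as a sample without replacement from a random input close to $x$. A variant handles arbitrary distributions, at the cost of a rounding term and a polylogarithmic factor in the added error.

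We also prove two limitations, both over large alphabets. For $k\ge C\sqrt n$, an added error of order $k/n$ can be unavoidable even with $n/20$ samples. And while the equivalence covers tolerant testing, it fails for ordinary testing: a symmetric property can be testable with $O(n^{3/4})$ queries and require $\Omega(n)$ independent samples, at constant distance.

## 1 Introduction

Sampling from a massive data set has two standard models. In the first, an algorithm chooses positions in a table and reads them. In the second, it receives independent draws from an unknown distribution. The first is the model of sublinear algorithms and of property testing. The second is the model of statistics and of distribution testing, and most lower bound techniques were developed for it.

Bar-Yossef, Kumar, and Sivakumar [BKS01] built their theory of symmetric functions on a reduction between these models. For a symmetric function, adaptive queries are no better than a uniform sample without replacement. If the sample has size $k\ll\sqrt n$, it may as well be drawn with replacement, because no position is likely to be drawn twice.

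Above $\sqrt n$ the second step fails. An algorithm that sees a value twice cannot tell whether the value occurs twice in the table or one position was drawn twice. If all entries are distinct, the two kinds of sample are almost perfectly distinguishable. Yet many central problems on large alphabets, such as estimating the number of distinct values, need far more than $\sqrt n$ samples [RRSS09, VV11].

In this paper we show that the equivalence survives up to linear sample size, provided that changing a small fraction of the input changes the quality of an answer only slightly.

**Main contributions.**

Our main result (Theorem 3.1) is an exact simulation. There is a rule for repeating some of at most $k$ independent samples from $x$, after which they are distributed *exactly* as $k$ samples without replacement from a random input $y$. Up to reordering, $y$ differs from $x$ in at most $6k$ entries in expectation, and in more than $11k$ entries with probability at most $e^{-k^2/n}$. The rule depends only on $n$ and $k$.

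It follows (Theorem 3.2) that for every Lipschitz symmetric problem, the best expected errors achievable with $k$ queries and with $k$ independent samples differ by at most $6k/n$. No additional samples are used, and the alphabet plays no role.

In Section 4 the samples may come from an arbitrary distribution $P$. The added error is then twice the distance from $P$ to the nearest table of length $n$, plus $O((k+\sqrt n)\log^4 n/n)$. Section 5 gives applications to tolerant testing, estimation, and dense graphs.

**Lower bounds.**

Section 6 shows that both qualifications in the main result are necessary. For every $k\ge C\sqrt n$ there is a Lipschitz problem that $k$ queries solve with error zero, with probability $2/3$, but for which error below $ck/n$ requires more than $n/20$ independent samples. Ordinary property testing is not a Lipschitz problem, and for it we prove a polynomial separation between the models. Both constructions use alphabets of size $2^{O(n\log n)}$.

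Section 7 discusses related work, and Section 8 lists open problems.

## 2 Preliminaries

The alphabet $A$ is finite. For $x\in A^n$, let $U_x$ be the distribution of a uniformly chosen entry of $x$. The variational distance is $d(P,Q)=\frac12\sum_a|P(a)-Q(a)|$. The quantity $d(U_x,U_y)$ is the least fraction of entries of $x$ that must be changed to obtain a permutation of $y$. A random sequence is *exchangeable* if its law is invariant under permutations of its coordinates.

### 2.1 Approximation Notions

We specify an approximation problem by a *loss* $\ell:A^n\times B\to[0,\infty)$. The $\epsilon$-approximations for $x$ are the outputs $b$ with $\ell(x,b)\le\epsilon$.

**Definition 2.1 (Lipschitz loss)** *A loss is* Lipschitz *if $|\ell(x,b)-\ell(y,b)|\le d(U_x,U_y)$ for all $x,y,b$.*

A Lipschitz loss is symmetric, that is, it depends on $x$ only through $U_x$. Here are three examples.

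1. *Additive approximation:* $\ell(x,b)=|f(x)-b|$, where $f$ is symmetric and changing one entry changes $f$ by at most $1/n$.
2. *Learning:* $b$ is a distribution and $\ell(x,b)=d(U_x,b)$.
3. *Tolerant testing* [PRR06]: let $\Delta(x)$ be the relative Hamming distance from $x$ to a symmetric property. Put $\ell(x,\text{accept})=(\Delta(x)-\epsilon_2)_+$ and $\ell(x,\text{reject})=(\epsilon_1-\Delta(x))_+$. Loss zero means accepting when $\Delta(x)<\epsilon_1$ and rejecting when $\Delta(x)>\epsilon_2$. We call this $(\epsilon_1,\epsilon_2)$-testing.

### 2.2 Queries and Samples

An algorithm *$(\epsilon,\delta)$-approximates* $\ell$ if, on every input, its loss exceeds $\epsilon$ with probability at most $\delta$. Let $R_{\epsilon,\delta}(\ell)$ be the least worst-case number of queries of a randomized adaptive algorithm that does so. Let $S_{\epsilon,\delta}(\ell)$ be the least number of independent samples from $U_x$ that suffices. Queries can generate samples, so $R_{\epsilon,\delta}\le S_{\epsilon,\delta}$.

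We use the symmetrization of [BKS01, Lemma 4.8] in the following form.

**Lemma 2.2** *Let $T$ be a $k$-query algorithm, $k\le n$, and let $\ell$ be symmetric. There is a randomized map $T':A^k\to B$ such that, for every exchangeable random $y\in A^n$, the losses $\ell(y,T(y))$ and $\ell(y,T'(y_1,\dots,y_k))$ have the same law.*

**Proof.** Let $T'$ run $T$ and answer its $j$-th new query with $y_j$. Given $U_y$, the input $y$ is a uniformly random arrangement of a fixed multiset. In both experiments, therefore, each new query returns a uniformly random unread element of this multiset. The loss depends only on $U_y$ and the output. □

Our simulations have a simple form.

**Definition 2.3 (Repetition scheme)** *A* repetition scheme *of length $k$ is a random partition $\Pi$ of $[k]$. For a distribution $P$, the sequence $\Pi(P)$ is obtained by drawing $\Pi$, drawing one independent sample from $P$ for each block, and writing it in all positions of that block.*

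Generating $\Pi(P)$ takes at most $k$ samples.

A *geometric* variable $M$ with mean $\mu$ has $\Pr(M=m)=\mu^m/(1+\mu)^{m+1}$ for $m\ge0$. Its generating function is

$$g(z)=E(z^M)=\frac1{1-\mu(z-1)}.$$

## 3 Simulating Queries by Independent Samples

**Theorem 3.1 (Main theorem)** *For all $1\le k\le n$ there are a repetition scheme $\Pi$ of length $k$ and a random map $\varphi:[n]\to[n]$, with $(\varphi(1),\dots,\varphi(n))$ exchangeable, such that:*

*(1) $(\varphi(1),\dots,\varphi(k))$ has the same law as $\Pi(U)$, where $U$ is uniform on $[n]$.*

*(2) The number $D_\varphi$ of points outside the image of $\varphi$ satisfies*

$$E(D_\varphi)\le 6k,\qquad \Pr(D_\varphi>11k)\le e^{-k^2/n}.$$

**Theorem 3.2 (Equivalence)** *Let $\ell$ be a Lipschitz loss.*

*(1) If a $k$-query algorithm has expected loss at most $r$ on every input, then some algorithm with at most $k$ independent samples has expected loss at most $r+6k/n$ on every input.*

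*(2) Let $k=R_{\epsilon,\delta}(\ell)$, let $0<\beta<1$, and put $\eta=\frac{11}{n}\max\{k,\lceil\sqrt{n\ln(1/\beta)}\,\rceil\}$. Then*

$$S_{\epsilon+\eta,\,\delta+\beta}(\ell)\le R_{\epsilon,\delta}(\ell)\le S_{\epsilon,\delta}(\ell).$$

Each half of Theorem 3.1 is easy to satisfy alone. A uniformly random function satisfies (1), but it misses about $n/e$ points. A random permutation satisfies (2), but it has fewer collisions than any repetition scheme.

Our strategy is as follows. By inclusion–exclusion, sampling without replacement is a repetition scheme in which some "probabilities" are negative. We cancel the negative terms by adding to the population about $k^2/n$ clumps, each consisting of about $n/k$ copies of a random element. The number of colliding pairs in a clump is quadratic in its size, so $O(k)$ added elements suffice. Section 3.1 defines the enlarged population, Section 3.2 proves exactness, and Section 3.3 bounds its size.

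If $k>n/5$, part (2) is vacuous, and we take $\varphi$ uniformly random and all blocks of $\Pi$ singletons. We therefore assume $k\le n/5$.

### 3.1 The Enlarged Urn

Set

$$\tau=\frac{k}{n-k}\le\frac14,\qquad \mu=\frac1{4\tau}\ge1,\qquad \lambda=\frac{n}{2\mu^2}=8n\tau^2.$$

Start with an urn containing one ball with each label $i\in[n]$. Add a Poisson number of clumps, with mean $\lambda$. Each clump independently has a uniform label in $[n]$ and a geometric number of balls with mean $\mu$, all carrying that label. Let $D$ be the number of added balls, and let $E_0$ denote expectation in this experiment.

We reweight the experiment by the density

$$\frac1Z\binom{n+D}{k},\qquad Z=E_0\binom{n+D}{k}.$$

Draw an urn from the reweighted law and order its balls uniformly at random. Let $\varphi(1),\dots,\varphi(n)$ be the labels of the first $n$ balls. This sequence is exchangeable. Exactly $D$ balls are left out, so $D_\varphi\le D$.

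### 3.2 Exactness

**Lemma 3.3** *There is a repetition scheme $\Pi$ such that $(\varphi(1),\dots,\varphi(k))$ has the law of $\Pi(U)$.*

**Proof.** Introduce variables $u_1,\dots,u_n$, and put $p_j=\frac1n\sum_i u_i^j$. Given the urn, the first $k$ balls form one of $\binom{n+D}{k}$ equally likely subsets. This factor cancels against the reweighting, so

$$E\prod_{j=1}^k u_{\varphi(j)}=\frac1Z\,[s^k]\;E_0\prod_{\text{balls }b}\bigl(1+s\,u_{\mathrm{label}(b)}\bigr).$$

All series below converge absolutely for small $|s|$. The original balls contribute

$$\prod_{i=1}^n(1+su_i)=\exp\Bigl(n\sum_{j\ge1}\frac{(-1)^{j+1}}{j}s^jp_j\Bigr).$$

The expected contribution of one clump is $\frac1n\sum_i g(1+su_i)=1+\sum_{j\ge1}\mu^js^jp_j$. Hence all clumps together contribute $\exp(\lambda\sum_{j\ge1}\mu^js^jp_j)$. The product is $\exp(\sum_j a_js^jp_j)$, where

$$a_j=n\Bigl(\frac{(-1)^{j+1}}{j}+\frac{\mu^{j-2}}2\Bigr).$$

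Since $\mu\ge1$, *every $a_j$ is nonnegative*. Extracting the coefficient of $s^k$ gives

$$E\prod_{j=1}^k u_{\varphi(j)}=\sum_{c:\ \sum_j jc_j=k}w(c)\prod_j p_j^{c_j},\qquad w(c)=\frac1Z\prod_j\frac{a_j^{c_j}}{c_j!}\ge0. \tag{1}$$

Setting all $u_i=1$ shows that $w$ is a probability distribution.

Define $\Pi$ by drawing $c$ from $w$ and then choosing a uniform partition of $[k]$ with $c_j$ blocks of size $j$ for each $j$. A block of size $j$ with a uniform label has generating function $p_j$. Thus the multiset of entries of $\Pi(U)$ has generating function (1), and so has the same law as the multiset $\{\varphi(1),\dots,\varphi(k)\}$. Both sequences are exchangeable, so their laws agree. □

### 3.3 The Size of the Perturbation

**Lemma 3.4** *Under the reweighted law, $E(D)\le6k$ and $\Pr(D>11k)\le e^{-k^2/n}$.*

**Proof.** Let $E_\tau$ denote expectation when the original experiment is instead reweighted in proportion to $(1+\tau)^D$. We have

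$$\binom{n+D+1}{k}\Big/\binom{n+D}{k}\le\frac n{n-k}=1+\tau,$$

so $h(D)=\binom{n+D}{k}(1+\tau)^{-D}$ is nonincreasing. For nondecreasing $G$, the variables $G(D)$ and $h(D)$ have nonpositive covariance. Therefore

$$E\,G(D)=\frac{E_\tau(G(D)h(D))}{E_\tau h(D)}\le E_\tau G(D).$$

It thus suffices to prove both bounds under $E_\tau$, where

$$E_\tau(z^D)=\exp\bigl(\lambda\,[\,g((1+\tau)z)-g(1+\tau)\,]\bigr).$$

We have $g(1+\tau)=4/3$, $g'=\mu g^2$, and $n\tau=k(1+\tau)$. Hence

$$E_\tau(D)=\tfrac{16}9\lambda\mu(1+\tau)=\tfrac{32}9(1+\tau)^2k\le6k.$$

For $z=1+k/n$ we have $(1+\tau)z=1+2\tau$ and $g(1+2\tau)=2$. So

$$E_\tau(z^D)=\exp\bigl(\tfrac{16}3n\tau^2\bigr)\le\exp\bigl(\tfrac{25}3k^2/n\bigr).$$

Since $\ln z\ge0.9k/n$, Markov's inequality bounds the probability that $D>11k$ by $\exp((\frac{25}3-9.9)k^2/n)\le e^{-k^2/n}$. □

Lemmas 3.3 and 3.4 prove Theorem 3.1.

### 3.4 The Equivalence

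**Proof of Theorem 3.2.** Let $T$ make $k\le n$ queries, and let $T'$ be given by Lemma 2.2. Apply Theorem 3.1 with a length $K$, where $k\le K\le n$. The new algorithm generates the first $k$ entries of $\Pi(U_x)$, which takes at most $k$ samples, and applies $T'$ to them.

For the analysis, define $y_i=x_{\varphi(i)}$. Then $y$ is exchangeable and $d(U_x,U_y)\le D_\varphi/n$. By part (1) of Theorem 3.1, the output has the law of $b=T'(y_1,\dots,y_k)$. Since $\ell$ is Lipschitz,

$$\ell(x,b)\le\ell(y,b)+D_\varphi/n.$$

By Lemma 2.2, $\ell(y,b)$ is distributed as the loss of $T$ on the random input $y$, so it obeys the guarantees of $T$.

Taking $K=k$ proves (1). Taking $K=\max\{k,\lceil\sqrt{n\ln(1/\beta)}\,\rceil\}$ proves (2). If this value exceeds $n$, take $K=n$ and use $D_\varphi/n\le1<\eta$. □

## 4 Arbitrary Distributions

A statistician's unknown distribution need not have probabilities that are multiples of $1/n$. Define its *rounding error* as

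$$\gamma_n(P)=\min_{x\in A^n}d(P,U_x).$$

Rounding each probability up or down shows that $\gamma_n(P)\le|A|/(2n)$.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. For $n\ge C$ and $\sqrt n\le k\le n$ there is a repetition scheme $\Pi$ of length $k$ such that, for every distribution $P$ on $A$, some exchangeable random $y\in A^n$ satisfies:*

*(1) The laws of $(y_1,\dots,y_k)$ and $\Pi(P)$ are within variational distance $C/\log^4n$.*

*(2) Always, $d(P,U_y)\le2\gamma_n(P)+Ck\log^4n/n$.*

We round each $nP(a)$ randomly and add clumps as before. Rounding distorts the generating function of the sample. We cancel the distortion, up to a negligible remainder, by adjusting the distribution of clump sizes separately for each symbol.

Put $L=\lceil2\log_2n\rceil$ and $\mu=n/(20k)$. If $\mu<L$, then (2) is vacuous, and we take $y\sim P^n$ and singleton blocks. So assume $\mu\ge L\ge2$, and put

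$$p=\frac{2k}n=\frac1{10\mu},\qquad \rho=1+\frac1{2\mu},\qquad \Lambda_m=3L^4\mu^{-3}\rho^{-m}.$$

We use three variables, related by $u=z-1=p(w-1)$. If a count has generating function $G(z)$, then keeping each item with probability $p$ gives the same function expressed in $w$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a power series in $w$. This norm is submultiplicative.

### 4.1 Absorbing the Rounding

For $0\le\theta<1$, let $\psi_\theta=\theta\ln(1+u)-\ln(1+\theta u)$.

**Lemma 4.2** *There are reals $s_m(\theta)$, $m\ge1$, such that $|s_m(\theta)|\le\theta\Lambda_m$, $\sum_m m\,s_m(\theta)=0$, and $\Psi_\theta=\sum_m s_m(\theta)(z^m-1)$ satisfies $\|\Psi_\theta-\psi_\theta\|=O(\theta2^{-L})$.*

**Proof.** Let $g$ be the geometric generating function with mean $\mu$. Put $v=g-1=\mu u/(1-\mu u)$, so that $u=v/(\mu(1+v))$.

The series of $\psi_\theta$ in $u$ starts at $u^2$, and its coefficients have absolute value at most $\theta$. Its expansion $\sum_{j\ge2}c_jv^j$ is therefore dominated, coefficient by coefficient, by

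$$\theta\sum_{i\ge2}\Bigl(\frac{v}{\mu(1-v)}\Bigr)^i=\frac{\theta v^2}{\mu^2(1-v)(1-(1+1/\mu)v)}.$$

Hence $|c_j|\le\theta\mu^{-2}j(1+1/\mu)^j$. Define $\Psi_\theta=\sum_{j=2}^Lc_jv^j$. Since $\|\mu u\|=1/5$, we have $\|v\|\le1/4$, and

$$\|\Psi_\theta-\psi_\theta\|\le\theta\sum_{j>L}j(3/8)^j=O(\theta2^{-L}).$$

Let $s_m(\theta)=[z^m]\Psi_\theta$. The function $\Psi_\theta$ vanishes to second order at $z=1$. This gives the stated representation and $\sum_m m\,s_m(\theta)=0$.

It remains to bound $s_m(\theta)$. On the circle $|z|=\rho$ we have $\mathrm{Re}(\mu u)\le1/2$, and hence $|v|\le1$. Taylor's formula at $v=-1$ gives

$$v^j=(-1)^j+(-1)^{j-1}jg+r_j,\qquad |r_j|\le\tbinom j2|g|^2\ \text{ on this circle}.$$

By Parseval's identity, the mean of $|g|^2$ on the circle is $1/((1+\mu)^2-\mu^2\rho^2)\le1/\mu$. Also $[z^m]g\le\rho^{-m}/\mu$. Cauchy's formula now gives $|[z^m]v^j|\le j^2\rho^{-m}/\mu$ for $m\ge1$. For $j\le L\le\mu$ we have $|c_j|\le3\theta j/\mu^2$. Summing over $j$ gives $|s_m(\theta)|\le\theta\Lambda_m$. □

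### 4.2 The Simulation

**Proof of Theorem 4.1.** Write $f_a=nP(a)$, and let $\theta_a$ be its fractional part. Build an urn independently for each $a\in A$:

- Insert $N_a$ balls labeled $a$, where $N_a=\lfloor f_a\rfloor+\mathrm{Bernoulli}(\theta_a)$.
- For each $m\ge1$, add a Poisson number of clumps of $m$ balls labeled $a$, with mean $f_a\Lambda_m+s_m(\theta_a)$.

Since $\theta_a\le f_a$, these means lie in $[0,2f_a\Lambda_m]$. Note that $\Lambda_m=\kappa\Pr(M=m)$, where $M$ is geometric with mean $2\mu$ and $6L^4/\mu^2\le\kappa\le9L^4/\mu^2$.

*The input $y$.* The number of balls in clumps has mean $\Delta=2\kappa\mu n=\Theta(kL^4)$ and variance at most $2n\kappa E(M^2)=O(nL^4)$. The sum $\sum_aN_a$ has mean $n$. The sum $\sum_a(N_a-f_a)_+$ has mean

$$\sum_a\theta_a(1-\theta_a)\le\sum_a\mathrm{dist}(f_a,\mathbb Z)\le2n\gamma_n(P).$$

Both sums have variance at most $\sum_a\theta_a\le n$.

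Call the urn *good* if it has at least $n$ balls and the total excess of its counts over the $f_a$ is at most $2n\gamma_n(P)+2\Delta$. By Chebyshev's inequality, the urn fails to be good with probability $O(nL^4/\Delta^2)=O(L^{-4})$, since $k\ge\sqrt n$. Condition on its being good, shuffle it, and let $y$ list the first $n$ labels. This $y$ is exchangeable and satisfies (2).

*The sample.* Keep each ball with probability $p$, and list $k$ random kept balls in random order. A good urn keeps fewer than $k$ balls with probability at most $e^{-k/4}$, by the Chernoff bound. Otherwise the list is a uniform ordered sample without replacement. So the law of the list, for the unconditioned urn, is within $O(L^{-4})$ of the law of $(y_1,\dots,y_k)$.

The numbers of kept balls with different labels are independent. For label $a$ the generating function is

$$(1+u)^{\lfloor f_a\rfloor}(1+\theta_au)\exp\Bigl(f_a\sum_m\Lambda_m(z^m-1)+\Psi_{\theta_a}\Bigr)=e^{f_a\Phi}\,e^{\Psi_{\theta_a}-\psi_{\theta_a}},$$

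where

$$\Phi=\ln(1+u)+\kappa\Bigl(\frac1{1-2\mu u}-1\Bigr)=\sum_{j\ge1}b_j(w^j-1),$$

$$b_j=\frac{(-1)^{j+1}}j\Bigl(\frac p{1-p}\Bigr)^j+\frac56\,\kappa\,6^{-j}.$$

We have $p/(1-p)\le1/(9\mu)$ and $\kappa\ge6/\mu^2$, so all $b_j$ are nonnegative. Thus $e^{f_a\Phi}$ is a probability generating function. By Lemma 4.2, the distribution it defines is within $O(\theta_a2^{-L})$ of the law of the kept count. Summing over $a$ gives a total distance of $O(1/n)$.

Independent counts with generating functions $e^{f_a\Phi}$ arise as follows. For each $j$, create a Poisson number of groups of $j$ items, with mean $nb_j$, and label each group with an independent sample from $P$. List $k$ random items in random order, and let $\Pi$ be the partition of the list into groups. If there are fewer than $k$ items, use singletons. The law of $\Pi$ does not depend on $P$, and the estimates above prove (1). □

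**Corollary 4.3** *Let $\ell(P,b)$ be defined for all distributions on $A$, with $|\ell(P,b)-\ell(Q,b)|\le d(P,Q)$. Suppose $k\le n$ queries $(\epsilon,\delta)$-approximate the loss $\ell(U_x,b)$ on $A^n$. Then an algorithm with at most $k$ independent samples achieves, on every $P$, loss at most*

$$\epsilon+2\gamma_n(P)+O\bigl((k+\sqrt n)\log^4n/n\bigr)$$

*with probability at least $1-\delta-O(\log^{-4}n)$.*

**Proof.** Repeat Section 3.4, using Theorem 4.1 with length $\max\{k,\lceil\sqrt n\,\rceil\}$. □

A rounding term is necessary, since the loss $\ell(P,b)=\gamma_n(P)$ vanishes on all inputs of length $n$.

## 5 Applications

### 5.1 Tolerant Testing

Let $\mathcal P\subseteq A^n$ be a nonempty symmetric property, and let $\mathcal D=\{U_x:x\in\mathcal P\}$. Applying Theorem 3.2 and Corollary 4.3 to the third example of Section 2.1 gives the following.

**Theorem 5.1** *Suppose $\mathcal P$ can be $(\epsilon_1,\epsilon_2)$-tested with $k$ queries and error probability $\delta$, where $\sqrt n\le k\le n$. Then $\mathcal D$ can be $(\epsilon_1-\eta,\epsilon_2+\eta)$-tested in variational distance with $k$ independent samples:*

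*(1) on distributions of the form $U_x$, with $\eta=11k/n$ and error probability $\delta+e^{-k^2/n}$;*

*(2) on all distributions, with $\eta=|A|/n+O(k\log^4n/n)$ and error probability $\delta+O(\log^{-4}n)$.*

### 5.2 Estimation

Consider estimating the number of distinct values divided by $n$, estimating the distance to a symmetric property, or learning $U_x$ up to a relabeling of the alphabet. All three losses are Lipschitz. By Theorem 3.2, their minimax expected errors with and without replacement differ by at most $6k/n$, for every $k$. Bounds proved in either model therefore transfer to the other, with no argument specific to the problem.

### 5.3 Dense Graphs

Theorem 3.1 concerns positions only, so it also applies to inputs indexed by tuples of positions. Define the distance between two graphs on $[n]$ as the least fraction of adjacency matrix entries that must be changed to make them isomorphic.

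**Theorem 5.2** *Let a loss on $n$-vertex graphs be 1-Lipschitz in this distance. Suppose expected loss $r$ is achievable on every graph from the subgraph induced on $k$ distinct random vertices. Then expected loss $r+12k/n$ is achievable from the adjacencies among $k$ independent random vertices, without knowing which of them coincide.*

**Proof.** Let $G^\varphi$ join $i$ and $j$ when $G$ joins $\varphi(i)$ and $\varphi(j)$. The two graphs have isomorphic induced subgraphs on $n-D_\varphi$ vertices, so their distance is at most $2D_\varphi/n$. Repeating the sampled vertices according to $\Pi$ produces the law of the subgraph of $G^\varphi$ on $[k]$. By exchangeability, we may regard $[k]$ as a uniform sample of distinct vertices of $G^\varphi$. Conclude as in Section 3.4. □

## 6 Tightness of the Bounds

### 6.1 The Loss in Accuracy

**Theorem 6.1** *There are constants $c,C>0$ such that, for all sufficiently large $n$ divisible by 16 and all $C\sqrt n\le k\le n$, some Lipschitz loss over an alphabet of size $2^{O(n)}$ satisfies*

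$$R_{0,1/3}(\ell)\le k,\qquad S_{\epsilon,1/3}(\ell)>n/20\quad\text{for all }\epsilon<ck/n.$$

The task is to name a symbol that occurs exactly twice. Secret sharing [Sha79] keeps different instances far apart, which lets us make the task Lipschitz.

**Proof.** Let $N=n/16$. Identify $\{1,2,4\}^N$ with a subset of a field $\mathbb F$ of size $2^{O(n)}$, and fix distinct nonzero $\alpha_1,\dots,\alpha_{n/2}\in\mathbb F$. For $F\in\{1,2,4\}^N$ and a polynomial $h$ of degree at most $n/4$ with $h(0)=F$, the input $x(F,h)$ consists of:

- $F_a$ copies of each $a\in[N]$;
- $W(F)=n/2-\sum_aF_a\ge n/4$ copies of a symbol $\perp$;
- the $n/2$ pairs $(i,h(\alpha_i))$.

Inputs with different $F$ have distance at least $1/4$, because distinct polynomials agree on at most $n/4$ points.

Put $\pi_2=10^{-4}$, $\pi_4=10^{-7}$, and $\pi_1=1-\pi_2-\pi_4$. Let $V(F)=\{a:F_a=2\}$. Call $F$ *typical* if $|V(F)|\ge\pi_2N/2$ and at most $2\pi_4N$ of its coordinates equal 4. Put $p=k/(8n)$ and $\xi=\pi_2Np/(200n)$, so that $\xi=ck/n$ for an absolute constant $c$. For $b\in[N]$ define

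$$\ell(y,b)=\max\bigl\{(\xi-d(U_y,U_{x(F,h)}))_+:\ F\text{ typical},\ h(0)=F,\ b\notin V(F)\bigr\}.$$

This is a maximum of Lipschitz functions, so it is Lipschitz.

*Queries.* Select each position with probability $p$, and give up if more than $k$ are selected. Otherwise read them and output a uniformly random symbol of $[N]$ among those seen at least twice, if there is one.

If $y$ is at distance at least $\xi$ from every typical input, all outputs have loss zero. Otherwise, up to order, $y$ arises from a typical $x(F,h)$ by changing at most $\xi n\le|V|p/100$ entries, where $V=V(F)$. This $F$ is unique, so every $b\in V$ has loss zero.

At least $0.99|V|$ symbols of $V$ retain both their entries. For large $C$, at least $|V|p^2/2$ of them are selected twice, with probability at least $0.95$. A symbol of $[N]\setminus V$ can be selected twice only if two of its original entries are selected or a changed entry is. The expected number of such symbols is at most

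$$6\cdot2\pi_4Np^2+\xi np\le0.034\,|V|p^2.$$

We give up with probability at most $1/8$. The failure probability is therefore at most $0.05+0.068+1/8<1/3$.

*Samples.* Draw the $F_a$ independently from $\pi$, and draw $h$ uniformly subject to $h(0)=F$. A sample of size $m\le n/20$ reveals at most $n/4$ values of $h$, and these are uniform whatever $F$ is. As a function of $F$, its likelihood is thus proportional to $W(F)^{j_\perp}\prod_aF_a^{j_a}$, where $j_a$ and $j_\perp$ are the observed counts.

Fix the sample, a symbol $b$, and all $F_a$ with $a\ne b$. Write $j=j_b$. Changing $F_b$ from 2 to 1 does not decrease $W(F)^{j_\perp}$. Changing it from 2 to 4 multiplies this factor by at least $(1-8/n)^m\ge0.6$. The conditional probability that $F_b=2$ is therefore at most

$$\frac{\pi_22^j}{\pi_1+0.6\,\pi_44^j}\le\frac{\pi_2}{2\sqrt{0.6\,\pi_1\pi_4}}<\frac14.$$

So every algorithm outputs a member of $V(F)$ with probability below $1/4$. Since $F$ is typical with probability $1-o(1)$, there is a typical input on which the loss equals $\xi$ with probability greater than $2/3$. □

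The loss in this proof never exceeds $\xi$. The optimal expected losses in the two models thus differ by at least $\xi/3$, and part (1) of Theorem 3.2 is also tight up to a constant in this range of $k$.

### 6.2 Ordinary Property Testing

An ordinary tester need not accept inputs that are merely close to the property, so it may detect the clumps we add. We show that no other simulation can avoid a polynomial loss.

**Theorem 6.2** *Let $n=t^2$, with $t$ even and sufficiently large. There is a symmetric property $\mathcal P$ over an alphabet of size $2^{O(n\log n)}$ such that:*

*(1) For every $\epsilon>0$, $\mathcal P$ has a one-sided $\epsilon$-tester with $O(n^{3/4}/\sqrt\epsilon)$ queries.*

*(2) Distinguishing members of $\mathcal P$ from inputs at distance at least $1/2$, with error probability $1/3$, requires more than $n/20$ independent samples.*

**Proof.** Fix $t$ points in a field $\mathbb F$ of size $O(t)$. Let $\mathcal C\subseteq\mathbb F^t$ consist of the evaluations at these points of polynomials of degree less than $t/2$. Choose $H_1,\dots,H_t\in\mathbb F^{t/2}$ such that $c\in\mathcal C$ if and only if $\sum_ic_iH_i=0$.

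A symbol consists of an *address* $(b,i)\in[t]^2$, a value $c_i\in\mathbb F$, and vectors $w_{ij}\in\mathbb F^{t/2}$ for $j\ne i$, subject to $\sum_jw_{ij}=c_iH_i$. We call $b$ its *block*. Entries at two different positions *conflict* if they have the same address, or if they have addresses $(b,i)$ and $(b,j)$ and $w_{ij}+w_{ji}\ne0$.

Let $\mathcal P$ be the set of inputs without conflicts. A member of $\mathcal P$ contains each address exactly once. Summing the constraints within a block shows that the values of each block form a word of $\mathcal C$.

Proof of part (1): Suppose a maximal family of disjoint conflicting pairs in $x$ has size $s$. Removing these pairs leaves no conflicts and exactly $2s$ missing addresses. At most $2s$ blocks are then incomplete. Keep the complete blocks and overwrite all other positions with all-zero versions of the incomplete ones. This yields a member of $\mathcal P$ at distance at most $2s/t$. So an $\epsilon$-far input has $s\ge\epsilon t/2$.

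Select each position with probability $p=\min\{1,\sqrt{6/(\epsilon t)}\}$. Accept if more than $4pn$ positions are selected. Otherwise read them, and reject exactly when a conflict appears. Members are always accepted, and $\epsilon$-far inputs are accepted with probability at most $1/4+e^{-3}<1/3$.

Proof of part (2): For $I\subseteq[t]$ and $c\in\mathbb F^t$, let $W(I,c)$ be the affine space of conflict-free choices of vectors for the symbols of one block with indices in $I$ and values $c_i$. It depends only on $I$ and $c|_I$.

Suppose $I\subseteq J$, and either $J\ne[t]$ or $c\in\mathcal C$. We claim that restriction maps $W(J,c)$ onto $W(I,c)$. Add one index $i$ at a time. The vectors $w_{ij}$ with $j\in I$ are forced. If some index lies outside $I\cup\{i\}$, the corresponding vector can be chosen to give the required sum. Otherwise the forced vectors sum to $-\sum_{j\ne i}c_jH_j=c_iH_i$. This proves the claim. In particular these spaces are nonempty, and restriction preserves uniform distributions.

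We define two random inputs, each with independent blocks.

- *Yes:* choose $c$ uniformly in $\mathcal C$, and choose the vectors uniformly in $W([t],c)$.
- *No:* let $c$ be the evaluations of a uniform monic polynomial of degree $t/2$. Choose a uniform ordered pair $i\ne j$, and choose the vectors uniformly in $W([t]\setminus\{i\},c)$. Omit index $i$ and include the symbol with index $j$ twice.

A No input shares at most $t/2$ entries per block with any member of $\mathcal P$, so its distance is at least $1/2$.

Consider $m\le n/20$ samples. Condition on their addresses, and suppose that the set $I$ of indices seen in each block has size at most $t/2$. In both cases $c|_I$ is then uniform and the vectors are uniform in $W(I,c)$, independently across blocks. So the samples have the same conditional law. In the Yes case, the condition fails with probability at most

$$t\binom m{t/2}t^{-t/2}\le t(e/10)^{t/2}=o(1).$$

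It remains to compare the address sequences. In the Yes case they are uniform. In the No case each address is drawn from $(1+\sigma)/n$, where $\sigma$ has one entry $+1$ and one entry $-1$ in each block and is zero elsewhere. With $\sigma'$ an independent copy of $\sigma$, the second moment of the likelihood ratio is

$$E\bigl(1+\langle\sigma,\sigma'\rangle/n\bigr)^m\le E\exp\bigl(\tfrac mn\langle\sigma,\sigma'\rangle\bigr).$$

The blocks contribute independent symmetric terms to $\langle\sigma,\sigma'\rangle$. Each has absolute value at most 2 and is nonzero with probability at most $4/t$. The second moment is thus at most $\exp(4(\cosh(0.1)-1))<1.021$.

By Cauchy–Schwarz, the address sequences are within variational distance $0.08$. The full samples are within $0.08+o(1)<1/3$, which proves (2). □

## 7 Related Work

Bar-Yossef, Kumar, and Sivakumar give two simulations of queries by independent samples [BKS01, Lemma 4.10]. One hides the positions and needs $k=O(\sqrt n)$. The other works for $k$ up to nearly $n/2$ but needs the positions. Theorem 3.2 hides the positions for every $k$, under the Lipschitz assumption. Goldreich and Ron [GR16] also study the relation between testing symmetric properties and testing distributions.

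The classical comparisons of sampling with and without replacement keep the population fixed. Diaconis and Freedman [DF80] bound the variational distance by $O(\min\{k^2,|A|k\}/n)$. Stam [Sta78] bounds the relative entropy by $O(|A|k^2/n^2)$ for $k\le n/2$; see [JGK24] for refinements. These bounds say nothing when $|A|\ge n$ and $k\gg\sqrt n$.

Another standard reduction draws the whole input independently from $P$. It perturbs $P$ by $O(\sqrt{|A|/n})$, and this can be a constant when symbols have bounded multiplicity. For the specific problem of distinct elements, the two sampling models are compared in [RRSS09, WY18]. Lemma 4.2 is in the spirit of the moment matching with integer frequencies in [RRSS09].

A sample with replacement can be seen as a sample without replacement in which an expected $O(k/n)$ fraction has been altered after it was drawn. Blanc and Valiant [BV25] show that corrupting a sample is no more powerful than corrupting its source, after a polynomial increase in the sample size. In our setting the population is finite and the sample size does not increase.

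The proof of Lemma 3.3 uses the classical expansion of elementary symmetric polynomials in power sums, and the resulting $\Pi$ is a Gibbs partition [Pit06]. Theorem 6.2 combines three known ideas: testing lower bounds from codes of large dual distance [BHR05], pairwise consistency checks between views as in [IKOS07], and the second moment calculation for uniformity testing [Pan08].

## 8 Discussion and Open Problems

For Lipschitz symmetric problems and $k\ge C\sqrt n$, knowing the sampled positions is worth an additive $\Theta(k/n)$ in accuracy in the worst case. Our simulation does not cover relative approximations such as those of the higher frequency moments, for which a few added copies can change the answer substantially.

The examples of Section 6 use large alphabets with algebraic structure. Does ordinary testing have the same complexity in the two models, up to a factor depending on $\epsilon$, for properties that are also invariant under relabeling the alphabet?

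Theorem 6.1 concerns a problem with many valid outputs. It would be interesting to know whether additional samples reduce the added error for real-valued Lipschitz functions. Finally, we do not know how far the factor $\log^4n$ in Theorem 4.1 can be reduced.
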